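# The Exact Price of the Extrapolation Cap in Nonsmooth Stochastic Direct Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** Direct search with extrapolation (DSE), due to Palmieri, Rinaldi and Shashaani, polls up to $\bar m$ random directions per iteration and lengthens a successful step at most $\bar\imath$ times. We determine how this cap limits the attainable accuracy. For an $L$-Lipschitz objective on $\mathbb R^n$ and noisy estimates, almost surely every limit point has a Clarke subgradient of norm at most $L(\omega_n\bar m\bar\imath)^{-1/(n-1)}$, where $\omega_n$ is explicit and $\bar\imath\ge1$. Convex examples attain this order for all $\bar m$ and $\bar\imath$. A Cantor-type example shows that the constant is exact as $\bar\imath\to\infty$. Without a cap, one direction per iteration makes every limit point Clarke stationary, and one parameter setting achieves the known tested-point complexity at all tolerances. Depth cannot replace directions when raw oracle samples are counted: we find the threshold on $\bar m$ above which the uncapped method has finite expected sample cost.

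## 1 Introduction

Consider the problem
$$\min_{x\in\mathbb R^n}f(x),\qquad n\ge2,$$
where $f$ is Lipschitz, need not be smooth or convex, and is observed through random estimates $\tilde f(x)$. The DSE method of [1] explores a search tree at each iteration. The *width* $\bar m$ of the tree is the number of random directions. Its *depth* $\bar\imath$ is the number of extrapolations allowed along a direction.

In [1] the guarantees come from the width, which is taken of order $\varepsilon^{1-n}$ for a tolerance $\varepsilon$. The cap on the depth is presented as a convenience of the analysis, and raising it only tightens the conditions on the noise. We ask what the cap costs: how close to stationarity can DSE get with a given tree, and can depth be exchanged for width?

### 1.1 Related Work

For smooth objectives, Gratton, Royer, Vicente and Zhang [2] show that direct search converges once the number of random directions exceeds a threshold set by the stepsize factors. Huang and Zhang [3] prove that it can fail below that threshold, on smooth and on nonsmooth convex functions. These results involve no extrapolation, and the threshold does not depend on a tolerance.

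For nonsmooth objectives, Clarke stationarity is usually derived from density of the directions along a subsequence of unsuccessful iterations [4, 5]. In [1, Theorem 4.1] this density is a hypothesis. Fasano, Liuzzi, Lucidi and Rinaldi [6] use uncapped extrapolation and dense directions to reach Clarke stationarity with exact values, and [7] treats noisy extrapolation for smooth objectives. Greenstein and Hallak [8] obtain directional stationarity from an exact-value exploration step whose length has a fixed distribution. Glasmachers [9] studies premature convergence of the (1+1) evolution strategy, including on ridges and rugged objectives. Our lower bounds use potentials that combine a logarithmic distance with stepsize penalties, as in the drift analysis of [10].

On the complexity side, comparing the logarithm of the stepsize with a random walk is standard [11]. Jin, Scheinberg and Xie [12] use such a comparison to bound sampling costs from above. Randomized smoothing has complexity polynomial in $n$ [13]. Our results concern DSE and do not compete with those bounds.

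### 1.2 Contributions

Put $s=\max\{1,\bar\imath\}$ and
$$\mathcal R(x)=\operatorname{dist}(0,\partial_Cf(x)),\qquad \omega_n=\frac{\Gamma(n/2)}{2\sqrt\pi\,\Gamma((n+1)/2)},$$
where $\partial_C$ is the Clarke subdifferential. Fix the other parameters of the method. The *worst-case residual* $\varepsilon^*(\bar m,\bar\imath)$ is the least $\varepsilon$ such that, for every objective, starting point and oracle allowed in Section 3, almost surely all limit points satisfy $\mathcal R\le\varepsilon$. Our main result is
$$c\,L(\bar ms)^{-\frac1{n-1}}\le\varepsilon^*(\bar m,\bar\imath)\le L(\omega_n\bar ms)^{-\frac1{n-1}},\qquad \lim_{\bar\imath\to\infty}\frac{\varepsilon^*(\bar m,\bar\imath)}{L(\omega_n\bar m\bar\imath)^{-1/(n-1)}}=1 .$$
Here $c>0$ depends only on $n$ and the contraction factor, and the limit holds for each fixed $\bar m$. Thus DSE guarantees Clarke stationarity if and only if the cap is removed.

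The upper bound needs no density hypothesis, and its noise condition is independent of the depth. We also show that depth can replace width in the tested-point complexity, but not in the expected number of oracle samples. We know of no earlier result relating the attainable accuracy of direct search to its extrapolation depth.

### 1.3 Paper Structure

Sections 2 and 3 give the method and the assumptions. Section 4 proves the upper bound on the residual, Section 5 treats expected complexity, and Section 6 proves the lower bounds. Section 7 concludes. One auxiliary proof is in the appendix.

## 2 Algorithm: Direct Search with Finite or Infinite Extrapolation Depth

Fix $p\in(1,2]$, $\theta>0$, $\gamma\in(0,1)$, $\bar m\ge1$ and $\bar\imath\in\{0,1,\dots,\infty\}$. Start from $X_0=x_0$ and $\Delta_0=\delta_0>0$.

**Algorithm 1 (DSE [1]), iteration $k$.**

1. Obtain a baseline estimate $\tilde f(X_k)$.
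2. Draw a fresh direction $D$ from the uniform measure $\sigma$ on $\mathbb S^{n-1}$.
3. For the *trial lengths* $\ell=\gamma^{-i}\Delta_k$, $i=0,\dots,\bar\imath$, test whether
$$\tilde f(X_k+\ell D)\le\tilde f(X_k)-\theta\ell^p,$$
and stop at the first failure.
4. If the test at $i=0$ passed, let $H_k$ be the last level passed. End the iteration with
$$X_{k+1}=X_k+\gamma^{-H_k}\Delta_kD,\qquad \Delta_{k+1}=\gamma^{-\max\{1,H_k\}}\Delta_k .$$
5. Otherwise return to Step 2, unless $\bar m$ directions have been polled. In that case the iteration fails, $X_{k+1}=X_k$ and $\Delta_{k+1}=\gamma\Delta_k$.

In [1] all $\bar m$ directions are drawn in advance. This gives the same process when the estimates do not depend on directions that have not yet been polled.

Let $\mathcal A_k$ be the history before iteration $k$. We write
$$\nu=n-1,\qquad q=\frac p{p-1},\qquad \lg=\log_{1/\gamma},$$
and use the conventions $1/\infty=\gamma^\infty=0$.

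## 3 Assumptions and Preliminaries

The following assumptions are in force throughout.

**Assumption 3.1 (Objective).** The function $f$ is $L$-Lipschitz and bounded below.

**Assumption 3.2 (Estimates).** Conditionally on everything generated before it, the error $E$ of each estimate in iteration $k$ satisfies
$$\mathbb P(|E|\ge u\Delta_k^p)\le\varepsilon_hu^{-q}\quad(u>0),\qquad\text{where}\quad 2\bar m\,\varepsilon_h(4/\theta)^q\le\gamma^p(1-\gamma)^2 .$$

This is the type of tail bound used in [1, 5]. Averages of order $\Delta_k^{-2p}$ fresh unbiased samples satisfy it if the noise has a bounded $q$th moment [1, Appendix B].

The next lemma is the merit-function bound of [1] with the dependence on $\bar\imath$ removed. It is proved in Appendix A.

**Lemma 3.1 (Summability at any depth).** Every line search terminates almost surely, and
$$\mathbb E\sum_{k\ge0}\Delta_k^p\le\Sigma:=\frac{4(f(x_0)-\inf f)+2\theta\delta_0^p}{\theta\gamma^p(1-\gamma)}.$$

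We also need some facts about the sphere. Write $d=(d_y,d_z)\in\mathbb R^\nu\times\mathbb R$, and let $P_n(x)$ be the measure of a spherical cap of half-angle $\arcsin x$. On each hemisphere, the image of $\sigma$ under $d\mapsto d_y$ has density $\omega_n|\mathbb B^\nu|^{-1}(1-\|u\|^2)^{-1/2}$ on the unit ball $\mathbb B^\nu$. Hence
$$\omega_nx^\nu\le P_n(x)\le\omega_nx^\nu(1-x^2)^{-1/2}.\tag{1}$$
For Borel $A\subseteq\mathbb B^\nu$, with constants depending on $n$,
$$\sigma\{\|d_y\|\le x\}\le Cx^\nu,\qquad \sigma\{d_y\in A\}\le C|A|^{1/2},\qquad \sigma\{d_y\in A,\ \pm d_z>0\}\ge c|A|.\tag{2}$$
The middle bound follows by splitting at $|d_z|=|A|^{1/2}$.

Finally, let $\partial_rf(x)=\operatorname{conv}\bigcup_{\|x'-x\|\le r}\partial_Cf(x')$. A point is *$(r,\varepsilon)$-Goldstein stationary* if $\operatorname{dist}(0,\partial_rf(x))\le\varepsilon$.

## 4 Main Convergence Result

Every direction polled inside a descent cap raises $\lg\Delta_k$ by $s$, whereas $\bar m$ polled directions are needed to lower it by one. We now make this count precise.

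Fix $r>0$ and $0<\beta<\varepsilon<L$. Let $\mathcal U$ be the set of points that are not $(r,\varepsilon)$-Goldstein stationary, and put
$$P=P_n\Big(\frac{\varepsilon-\beta}L\Big),\qquad \bar\Delta=\min\Big\{r,\Big(\frac\beta{3\theta}\Big)^{1/(p-1)}\Big\}.$$
Call iteration $k$ *accurate* if its baseline error is at most $\beta\Delta_k/3$ and each error at a trial length $\ell$ is at most $\beta\ell/3$. Call it *exceptional* if it is not accurate or if $\Delta_{k+1}>\gamma\bar\Delta$.

**Lemma 4.1 (Exceptional iterations).** Given $\mathcal A_k$, iteration $k$ is inaccurate with probability at most $(\Delta_k/\bar\Delta)^p$. The expected number of exceptional iterations is at most $\mathcal X:=2\Sigma(\gamma\bar\Delta)^{-p}$.

**Proof.** An error at level $i$ is too large with probability at most $\varepsilon_h(3/\beta)^q\gamma^{iq}\Delta_k^p$. Summing over the baseline and the tree gives at most
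$$\frac{2\bar m\varepsilon_h}{1-\gamma}\Big(\frac3\beta\Big)^q\Delta_k^p\le\Big(\frac\theta\beta\Big)^q\Delta_k^p\le\Big(\frac{\Delta_k}{\bar\Delta}\Big)^p .$$
The second claim now follows from Lemma 3.1 and Markov's inequality. ∎

For $X_k\in\mathcal U$, let $g^*$ be the shortest vector in $\partial_rf(X_k)$, and let $v=-g^*/\|g^*\|$. A polled direction is a *hit* if its angle to $v$ is at most $\arcsin((\varepsilon-\beta)/L)$. Let $I_k$ indicate that iteration $k$ contains a hit. Let $N_k\ge1$ count the polled directions up to and including the first hit, or all of them if there is no hit.

**Lemma 4.2 (Stepsize drift).** Let $X_k\in\mathcal U$. In an accurate iteration, a hit passes every test of length at most $\bar\Delta$. For any finite integer $1\le s'\le s$, the variable $Z_k=s'I_k-N_k/\bar m$ satisfies
$$\mathbb E[Z_k\mid\mathcal A_k]=\Big(s'P-\frac1{\bar m}\Big)\mathbb E[N_k\mid\mathcal A_k],\qquad \lg\frac{\Delta_{k+1}}{\Delta_k}\ge Z_k-(s'+1)\mathbf 1_{\{k\text{ exceptional}\}}.\tag{3}$$

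**Proof.** Write $\varphi=\arcsin(\varepsilon/L)$ and $\varphi'=\arcsin((\varepsilon-\beta)/L)$. Every $g\in\partial_rf(X_k)$ has $\langle g,v\rangle\le-\varepsilon$ and $\|g\|\le L$. For a hit $d$, therefore,
$$\langle g,d\rangle\le-L\sin(\varphi-\varphi')\le-L(\sin\varphi-\sin\varphi')=-\beta .$$
Lebourg's mean value theorem [14] gives $f(X_k+\ell d)\le f(X_k)-\beta\ell$ for $\ell\le r$. Since $\theta\ell^p\le\beta\ell/3$ for $\ell\le\bar\Delta$, the first claim follows.

The event $\{N_k\ge m\}$ is decided before the $m$th direction is drawn. Hence $\mathbb E[I_k\mid\mathcal A_k]=P\,\mathbb E[N_k\mid\mathcal A_k]$, which gives the identity in (3).

The inequality in (3) is trivial for an exceptional iteration. Otherwise $\Delta_k\le\bar\Delta$, so the first hit, if there is one, is accepted. Its line search cannot end with a failed test, because the failed length would exceed $\bar\Delta$ and force $\Delta_{k+1}>\gamma\bar\Delta$. It thus reaches level $\bar\imath$, and $\lg\Delta_k$ rises by $s$. Without a hit, either the iteration succeeds, or it fails with $Z_k=-1$. ∎

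**Theorem 4.1 (Residual at every limit point).** Almost surely, every limit point $x^*$ of the iterates satisfies $P_n(\mathcal R(x^*)/L)\le1/(\bar ms)$. In particular,
$$\mathcal R(x^*)\le L(\omega_n\bar ms)^{-1/(n-1)} .$$
If $\bar\imath=\infty$, every limit point is Clarke stationary, even for $\bar m=1$.

**Proof.** Fix rational $r>0$ and $\varepsilon\in(0,L)$ with $P_n(\varepsilon/L)>1/(\bar ms)$. By upper semicontinuity of $\partial_Cf$, a point with $\mathcal R>\varepsilon$ is interior to $\mathcal U$ when $r$ is small. So it suffices to show that, almost surely, no interior point of $\mathcal U$ is a limit point.

Choose $\beta$ and a finite $s'\le s$ with $c:=s'P-1/\bar m>0$. Put $Y_k=Z_k-\mathbb E[Z_k\mid\mathcal A_k]$ if $X_k\in\mathcal U$, and $Y_k=0$ otherwise. These are bounded martingale differences. Lemma 3.1 and $p\le2$ give $\sum\Delta_k^2<\infty$ almost surely. Hence, almost surely, $\sum\Delta_kY_k$ converges and $K^{-1}\sum_{k<K}Y_k\to0$.

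By Lemmas 4.1 and 4.2, for all large $k$ with $X_k\in\mathcal U$,
$$\lg(\Delta_{k+1}/\Delta_k)\ge c+Y_k .\tag{4}$$
Suppose that $X_k\in\mathcal U$ for $k_1\le k<k_2$, with $k_1$ large. Multiply (4) by $\Delta_k$, use $\log x\le x-1$, and sum:
$$c\sum_{k_1\le k<k_2}\Delta_k\le\frac{\Delta_{k_2}}{\log(1/\gamma)}+\Big|\sum_{k_1\le k<k_2}\Delta_kY_k\Big| .$$
The right side tends to zero as $k_1\to\infty$, uniformly in $k_2$. Since $\|X_{k+1}-X_k\|\le\Delta_{k+1}$, so does $\|X_{k_2}-X_{k_1}\|$.

If an interior point of $\mathcal U$ were a limit point, the iterates would therefore stay in $\mathcal U$ from some time on. Then (4) would give $\Delta_k\to\infty$, contradicting Lemma 3.1. The explicit bound follows from (1). ∎

## 5 Expected Complexity in Tested Points and in Oracle Samples

Let $T$ be the first index at which $X_k$ is $(r,\varepsilon)$-Goldstein stationary. Iteration $k$ tests at most
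$$(\text{number of polled directions})+2+\lg(\Delta_{k+1}/\Delta_k)\tag{5}$$
points, including the baseline.

**Theorem 5.1 (Tested points).** Suppose that $P>1/(\bar ms)$, and put $\Gamma_0=p^{-1}\lg(\Sigma/\delta_0^p)$. The expected number of points tested before $T$ is at most
$$\frac{6\mathcal X+3\Gamma_0/s}{P-1/(\bar ms)}+3\bar m\mathcal X+\Gamma_0 .$$

**Proof.** Let $\tau=\min\{T,K\}$. Lemma 3.1 and Jensen's inequality give $\mathbb E\lg(\Delta_\tau/\delta_0)\le\Gamma_0$. Summing (3) over $k<\tau$ yields
$$(s'P-1/\bar m)\,\mathbb E\sum_{k<\tau}N_k\le2s'\mathcal X+\Gamma_0 .$$
Divide by $s'$ and let $s'\uparrow s$. An iteration polls $N_k$ directions unless it is exceptional, in which case it polls at most $\bar m$. Now sum (5), use that every iteration polls at least one direction, and let $K\to\infty$. ∎

**Corollary 5.1 (One direction, all tolerances).** With $\bar m=1$ and $\bar\imath=\infty$, the expected number of points tested before $T$ is
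$$\mathcal O\big(\varepsilon^{1-n}\max\{r^{-p},\varepsilon^{-p/(p-1)}\}\big).$$
Neither the parameters nor the oracle accuracy depend on $r$ or $\varepsilon$.

**Proof.** Take $\beta=\varepsilon/2$ and use (1). ∎

The same order is obtained in [1], but there both the width and the oracle accuracy must be tuned to $\varepsilon$.

We next count raw samples. Suppose that each estimate in iteration $k$ costs $\lceil w\Delta_k^{-2p}\rceil$ samples, for a fixed $w>0$. Let $\mathcal W$ be the total cost before $T$.

**Theorem 5.2 (Oracle samples).** Let $\pi_\varepsilon=(1-P_n(\varepsilon/L))^{\bar m}$.

1. If $\pi_\varepsilon<\gamma^{2p}(1-\gamma^{2ps})$, then $\mathbb E\mathcal W<\infty$.
2. If $\pi_\varepsilon>\gamma^{2p}$, there are a convex coercive $L$-Lipschitz objective and a starting point for which $\mathbb E\mathcal W=\infty$, at every depth and for every admissible oracle.

**Proof.** (1) By continuity, choose $\beta>0$, $b>2p$ and a finite $s'\le s$ such that $u_{\bar m}<1$, where
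$$u_j=(1-P)^j\gamma^{-b}+\big(1-(1-P)^j\big)\gamma^{bs'} .$$
For $k<T$, let $\Xi_k$ equal $\gamma^{bs'}$ if there is a hit, $\gamma^b$ if the iteration succeeds without a hit, and $\gamma^{-b}$ otherwise.

Suppose that $j$ directions remain and there has been neither a hit nor a success. Then the conditional mean of $\Xi_k$ is at most $\max\{\gamma^b,u_j\}$. This follows by induction on $j$ from
$$P\gamma^{bs'}+(1-P)\max\{\gamma^b,u_{j-1}\}\le\max\{\gamma^b,u_j\}.$$

If iteration $k$ is accurate and $\Delta_k\le\gamma^{s'}\bar\Delta$, then $\Delta_{k+1}^{-b}\le\Xi_k\Delta_k^{-b}$. In every case $\Delta_{k+1}\ge\gamma\Delta_k$. By Lemma 4.1 there are therefore $\lambda<1$ and $\hat\Delta>0$ such that, for $k<T$,
$$\mathbb E[\Delta_{k+1}^{-b}\mid\mathcal A_k]\le\lambda\Delta_k^{-b}+(\gamma\hat\Delta)^{-b}\mathbf 1_{\{\Delta_k>\hat\Delta\}} .$$
Summing and using Lemma 3.1 gives $\mathbb E\sum_{k<T}\Delta_k^{-b}<\infty$. Since $1\le\Delta_k^{-b}+\Delta_k^p$, also $\mathbb ET<\infty$.

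By (5), for any $\xi>0$ iteration $k$ costs at most a constant times $(1+\Delta_k^{-2p})(\Delta_{k+1}/\Delta_k)^\xi$. For small $\xi$, Young's inequality bounds this by a constant times $1+\Delta_k^{-b}+\Delta_{k+1}^p$. The sum of these terms over $k<T$ has finite mean.

(2) Choose $\varepsilon<\varepsilon_1<\varepsilon_2<L$ with $\pi_{\varepsilon_2}>\gamma^{2p}$. Take $x_0=0$ and
$$f(y,z)=\max\Big\{\sqrt{L^2-\varepsilon_1^2}\,\|y\|-\varepsilon_1z,\ L(\|(y,z)\|-3r)\Big\}.$$
The origin is not $(r,\varepsilon)$-Goldstein stationary. Outside the cap of half-angle $\arcsin(\varepsilon_2/L)$ about the positive $z$-axis, $f(\ell d)\ge c\ell$ for some $c>0$.

An iteration at the origin thus fails if all directions miss this cap and all errors are at most $\max\{\theta\Delta_k^p/4,c\Delta_k/2\}$. Each error obeys this bound with conditional probability at least $1/2$, and this probability tends to one as $\Delta_k\to0$. So the first $k$ iterations all fail with probability at least $(\pi_{\varepsilon_2}-o(1))^k$. The next estimate then costs at least $w\delta_0^{-2p}\gamma^{-2pk}$ samples. The product of these two quantities is unbounded. ∎

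**Remark 5.1 (Critical width).** Without a cap, the threshold for finite expected sample cost is exactly
$$\bar m=\frac{2p\log\gamma}{\log(1-P_n(\varepsilon/L))}\sim\frac{2p\log(1/\gamma)}{\omega_n}\Big(\frac L\varepsilon\Big)^{n-1}.$$
A deep line search restores a collapsed stepsize at once, but the large batches used during the collapse have already been paid for.

## 6 Tightness of the Residual Bound

In this section the estimates are exact and $\bar\imath<\infty$. The objectives have the form
$$F(y,z)=\phi(y)-\alpha z,\qquad 0<\alpha\le1,$$
where $\phi:\mathbb R^\nu\to[0,\infty)$ is 1-Lipschitz, has infimum zero, and vanishes only on a null set. Thus $F$ is $\sqrt{1+\alpha^2}$-Lipschitz and has residual at least $\alpha$ everywhere. We call $\phi(y)$ the *height*. If the initial height is positive, it stays positive almost surely.

A *state* is a pair $(y,\Delta)$, and primes denote values at the next state. Let $a$ be the accepted length, with $a=0$ after a failure. After a success, $a\le\Delta'\le a/\gamma$. For a trial point $\hat y=y+\ell d_y$,
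$$\text{the test passes}\ \Longrightarrow\ \phi(\hat y)\le\phi(y)+\alpha\ell d_z .\tag{6}$$
Drift estimates will only be needed when $\theta(\gamma^{-s}\Delta)^{p-1}\le\alpha/2$. In such states,
$$\big[\phi(\hat y)\le\phi(y)\text{ and }d_z\ge\tfrac12\big]\ \text{ or }\ \phi(\hat y)\le\phi(y)-2\alpha\ell\ \Longrightarrow\ \text{the test passes}.\tag{7}$$

### 6.1 A Stalling Criterion

**Lemma 6.1 (Stalling).** Let $V$ be a function of the state that tends to $-\infty$ when $\phi(y)\to0$ with $\Delta\asymp\phi(y)$. Suppose that for each $\theta$ there are $c,K>0$ and $v_*\le0$ with the following property. In every state with $V\le v_*$, there are a number $\kappa\in(0,1]$ and a random variable $U\ge V'-V$ with
$$|U|\le K\kappa,\qquad \mathbb EU\le-c\kappa,\qquad \Delta\le K\kappa e^{cV}.$$
Then $\varepsilon^*\ge L\alpha/\sqrt{1+\alpha^2}$. This is witnessed by a coercive objective, which is convex if $\phi$ is convex.

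**Proof.** For small $\lambda\in(0,c]$ we have $\mathbb Ee^{\lambda U}\le1-\lambda c\kappa/2$. Start from a state of potential $V_0$, and let $\tau$ be the first time that $V>v_*$. Then $e^{\lambda V}$, stopped at $\tau$, is a supermartingale, and
$$\mathbb P(\tau<\infty)\le e^{\lambda(V_0-v_*)},\qquad \mathbb E\sum_{k<\tau}\Delta_k\le K\,\mathbb E\sum_{k<\tau}\kappa_ke^{\lambda V_k}\le\frac{2K}{\lambda c}e^{\lambda V_0}.$$
Hence $\sum_k\Delta_k\le1$ with probability tending to one as $V_0\to-\infty$.

Now let $\delta_0$ be arbitrary, and choose $y_0$ with $\phi(y_0)>0$ small. By (6), directions with $d_z\le-1/2$ fail as long as $\Delta>2\phi(y_0)/\alpha$. With positive probability, an initial run of failures thus leads to a state with $\Delta\asymp\phi(y_0)$. Its potential is as low as we wish.

So, with positive probability, the iterates converge and all tested points lie in a fixed ball. For large $B$, the coercive function $\max\{F,\|\cdot\|-B\}$ equals $F$ near that ball. Finally, multiplying the objective and $\theta$ by $L/\sqrt{1+\alpha^2}$ does not change the run. ∎

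The next lemma supplies directions for which we know where the line search stops. Put $\chi=(1-\gamma)/4$.

**Lemma 6.2 (Aiming).** Let $\|y-o\|\le t$, and write $y-o=\|y-o\|e$ with $\|e\|=1$.

(a) If $\|d_y+e/8\|\le1/16$ and $\ell\le4t$, then $\|y+\ell d_y-o\|\le t-\ell/16$.

(b) Let $Q$ be the ball of radius $\chi t$ centered at $o-(1-2\chi)te$. If $\ell\ge4t$ and $y+\ell d_y\in Q$, then $|d_z|\ge1/2$ and
$$\|y+\lambda\ell d_y-o\|\le(1-\lambda\chi)t\quad(0\le\lambda\le1),\qquad (1+\chi)t\le\|y+\gamma^{-1}\ell d_y-o\|\le3t/\gamma .$$

**Proof.** In (a), the norm is at most $\big|\|y-o\|-\ell/8\big|+\ell/16\le t-\ell/16$.

In (b), we have $Q\subseteq B(o,(1-\chi)t)$ and $\ell\|d_y\|\le2t$. Together with convexity, this gives everything except the lower bound. For that bound, the component of $y+\gamma^{-1}\ell d_y-o$ along $-e$ is at least $(1-3\chi)t/\gamma\ge(1+\chi)t$. ∎

### 6.2 Trees of Any Shape

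**Theorem 6.1 (Convex lower bound).** There is $c=c(n,\gamma)>0$ such that $\varepsilon^*(\bar m,\bar\imath)\ge cL(\bar ms)^{-1/(n-1)}$ for all $\bar m$ and all finite $\bar\imath$. This holds already for convex coercive objectives.

**Proof.** Let $\phi(y)=\|y\|=:t$, $N=\bar m^{1/\nu}$ and $\alpha=\vartheta(\bar ms)^{-1/\nu}$, with $\vartheta$ small. Constants $c,C$ depend only on $n$ and $\gamma$.

By (6), a direction that passes at length $\ell$ has $\|d_y\|\le2t/\ell+\alpha$. A union bound and (2) give
$$\mathbb P(a\ge\ell)\le C(Nt/\ell+\vartheta/s)\qquad(\ell>0).\tag{8}$$
For $B\ge1$ put
$$w_B=\max\Big\{t,\frac\Delta{BN}\Big\},\qquad G_B=\Big(\log\frac{\Delta'}{BNw_B}\Big)_+\le s\log\frac1\gamma .$$
We have $t'\le t+\vartheta\Delta'/N$. Using this and integrating (8), we obtain
$$\log(w_B'/w_B)\le G_B+\vartheta B,\qquad \mathbb EG_B\le C(1/B+\vartheta).\tag{9}$$

Take $V=\log w_A+\mu\log w_B$ and $\kappa=\min\{1,\Delta/t\}$. We choose $B$ large, then $\mu$ small, then $A$ large, and finally $\vartheta$ small, all depending only on $n$ and $\gamma$. Since $\Delta\le AN\kappa e^{V/(1+\mu)}$, it remains to construct $U$.

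*Case 1: $\Delta\ge BNt/\gamma$.* By (8), the iteration fails with probability at least $1/2$. A failure lowers $\log w_B$ by $\log(1/\gamma)$. With (9), this gives a bounded $U$ satisfying
$$\mathbb EU\le\mu\big(C/B-\tfrac12\log(1/\gamma)\big)+C(1/A+A\vartheta)<0 .$$

*Case 2: $\gamma^st/2\le\Delta<BNt/\gamma$.* We claim that, with probability at least $cB^{-\nu}$,
$$t'\le(1-c)t\quad\text{and}\quad\Delta'\le CBNt .$$
If $\gamma^{-\bar\imath}\Delta<4t$, this holds whenever the first direction is as in Lemma 6.2(a), with $o=0$ and $d_z>0$.

Otherwise let $\ell$ be the least trial length with $\ell\ge4t$, so that $\ell\le BNt/\gamma$. The directions in Lemma 6.2(b) with $d_z>0$ have measure at least $c(t/\ell)^\nu$. By (7) they pass up to length $\ell$. By (6) they fail at $\ell/\gamma$, because $\alpha\ell\le B\vartheta t/\gamma$.

A uniform direction passes level zero with probability $P_0\le C(t/\ell)^\nu$. The probability of accepting one of the directions above is therefore at least
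$$c(t/\ell)^\nu\sum_{j<\bar m}(1-P_0)^j\ge\tfrac c2(t/\ell)^\nu\min\{\bar m,1/P_0\},$$
which proves the claim.

On this event $w_A'\le(1-c)w_A$. With (9), we obtain a bounded $U$ satisfying
$$\mathbb EU\le-cB^{-\nu}+C\mu+C(1/A+A\vartheta)<0 .$$
In Cases 1 and 2 we have $\kappa\ge\gamma^s/2$, so these bounds have the form required by Lemma 6.1.

*Case 3: $\Delta<\gamma^st/2$.* Here $w_A=w_B=t$ and $w_A'=w_B'=t'$. Take $U=(1+\mu)\log(t'/t)$ and $\ell=\gamma^{-\bar\imath}\Delta\le t/2$. We always have $-\ell\le t'-t\le\alpha\ell$. By Lemma 6.2(a), $t'-t\le-\ell/16$ with probability at least $c$. Hence $|U|\le C\ell/t$ and, for small $\vartheta$, $\mathbb EU\le-c\ell/t$. Since $\ell/t=\gamma^{-\bar\imath}\kappa$, Lemma 6.1 applies. ∎

### 6.3 The Exact Constant

To match Theorem 4.1 exactly, almost every iteration must fail. We use a landscape of pits whose flat floors contain sparse, much smaller pits. Once the iterate falls into a small pit, it fails repeatedly until the stepsize has shrunk to that scale. It then falls into the next pit after comparatively few iterations.

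Fix $\bar m$ and $\eta\in(0,1)$, and define $\alpha$ by
$$\omega_n\bar m\bar\imath\,\alpha^\nu=1-\eta .\tag{10}$$
We choose small parameters in the order $\zeta\le\gamma/16$, $\rho\le\chi\zeta^3$, $\xi\le\chi/2$, and then let $\bar\imath\to\infty$, so that $\alpha\to0$. Constants $C$ depend only on $n,\gamma,\bar m$. Constants $C'$ may also depend on $\zeta,\rho,\xi$. Terms $o(1)$ vanish as $\bar\imath\to\infty$, uniformly in the state.

**Construction.** Let $b_j=\rho^j$ and $\mathcal Z_0=\{0\}$. For each $o\in\mathcal Z_j$, choose a maximal $(b_{j+1}/\zeta)$-separated subset of $B(o,\zeta b_j-b_{j+1})$. Let $\mathcal Z_{j+1}$ be the union of these subsets. Then each $\mathcal Z_j$ is $(b_j/\zeta)$-separated.

For $o\in\mathcal Z_j$, the open ball $B(o,b_j)$ is a *pit of generation $j$*. Its *core* and its *floor* are the concentric closed balls of radii $b_j/2$ and $\zeta b_j$. By maximality and a covering argument:

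**(D)** The cores of generation $j+1$ fill a fraction at least $(\zeta/4)^\nu$ of any ball of radius at least $4b_{j+1}/\zeta$ contained in $B(o,\zeta b_j-b_{j+1})$, $o\in\mathcal Z_j$.

Define
$$\phi(y)=\sum_{j\ge0}\min\big\{(\operatorname{dist}(y,\mathcal Z_j)-\zeta b_j)_+,\ (1-\zeta)b_j\big\},\qquad h_j=\sum_{i\ge j}(1-\zeta)b_i\le b_j .$$
The summands vary on disjoint annuli, so $\phi$ is 1-Lipschitz. The total volume of the pits shrinks by a factor $\zeta^\nu$ or less in each generation, so the zero set is null.

Write a height $h\in[h_{j+1},h_j)$ as $h=h_{j+1}+(\tau-\zeta)b_j$ with $\tau\in[\zeta,1)$. Then
$$\{\phi\le h\}=\bigcup_{o\in\mathcal Z_j}\bar B(o,\tau b_j).\tag{11}$$

In these coordinates we define two continuous nondecreasing functions of $h$.

- The scale $S(h)$ equals $b_j/\zeta^2$ for $\tau\le1-\xi$. It rises linearly to $b_{j-1}/\zeta^2$ at $\tau=1$.
- The progress index is
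$$\Psi(h)=-j+\frac{\tau-\zeta}{2(1-\zeta)}+\frac12\psi(\tau),$$
where $\psi$ rises linearly from $0$ to $1$ on $[1-2\xi,1-\xi]$ and is constant on either side.

The function $S$ is $C'$-Lipschitz in $h$. The function $\Psi$ is $C'$-Lipschitz in $\log h$, and $\Psi(h)\le\log_{1/\rho}h+3$.

For a state, let $(j,\tau)$ be the coordinates of $\phi(y)$. Put $t=\tau b_j$, and let $o\in\mathcal Z_j$ satisfy $\|y-o\|\le t$. Set
$$R=\max\{\Delta,S(\phi(y))\}.$$
We only consider states in which $R$ is so small that (7) holds and all heights and generations used below are defined.

**Lemma 6.3 (Long line searches).** Let $\ell$ be a trial length, and let $\Pi(\ell)$ be the probability that a uniform direction passes all tests up to $\ell$. For large $\bar\imath$,
$$\Pi(\ell)\le C\sqrt{\zeta R/\ell}+C'\alpha^\nu,\qquad\text{and}\qquad \Pi(\ell)\le(1+C\zeta)\,\omega_n\alpha^\nu\ \text{ if }\ \ell\ge\frac R{\zeta\rho\alpha}.$$

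**Proof.** By (6), the point $y$ and all passed trial points have height at most $h=\phi(y)+\alpha\ell$. By (11), they lie in pits of a single generation, whose radius satisfies
$$b\le\zeta^2S(h)\le\zeta^2R+C'\alpha\ell .$$

Consider two vectors $d_y$ whose trial points all lie in these pits. If the points at one level share a pit, those at the next level are within $2b/\gamma$ of each other. Distinct pits are farther apart than this, so the next points share a pit too. The pit at level zero therefore confines $d_y$ to a ball of radius $b/\ell$.

If that pit contains $y$, comparison with the vector $0$ gives $\|d_y\|\le2b/\ell$. At most $(C\zeta\Delta/b)^\nu$ other pits lie within distance $\Delta$ of $y$, since there are none unless $\Delta\ge b/(2\zeta)$. By (2),
$$\Pi(\ell)\le C(b/\ell)^\nu+C(\zeta\Delta/\ell)^{\nu/2},$$
which implies the first bound.

For the second bound, take the generation whose radius $b$ satisfies $R\le\zeta b<R/\rho$. It precedes generation $j$, so $y$ lies in one of its floors. Also $\ell\ge b/\alpha$. Let $d$ pass all tests up to $\ell$.

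Suppose first that $\|d_y\|\ge\alpha$. Some trial length $\ell_1\le\ell$ has $\ell_1\|d_y\|\in[\gamma b/2,b/2]$. The height at that point is at least $\phi(y)+\ell_1\|d_y\|-2\zeta b$. Hence (6) gives
$$(1-4\zeta/\gamma)\|d_y\|\le\alpha d_z .\tag{12}$$
Suppose next that $\|d_y\|<\alpha$. Since $\phi\ge0$ and $\phi(y)\le\zeta b$, (6) at length $\ell$ gives $d_z\ge-\zeta$. For small $\alpha$ this forces $d_z\ge\sqrt{1-\alpha^2}$, and (12) holds again.

By (1), the cap (12) has measure at most $(1+C\zeta)\omega_n\alpha^\nu$. ∎

**Lemma 6.4 (Descent toward the next pit).** There is $c_\zeta>0$, independent of $\rho$ and $\xi$, such that the following holds for $\xi$ small and $\bar\imath$ large. Suppose that $\Delta\le S(\phi(y))/\gamma$.

1. If $\gamma^{-\bar\imath}\Delta<4t$, then with probability at least $c_\zeta$ we have $\Delta'=\gamma^{-\bar\imath}\Delta$ and $R'\le R$.
2. Otherwise, with probability at least $c_\zeta$ we have $\Psi(\phi(y'))\le\Psi(\phi(y))-\chi\zeta/4$.

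**Proof.** It suffices to consider the first polled direction. Part 1 follows from Lemma 6.2(a) with $d_z>0$, together with (7), (11) and $4t\le S(\phi(y))$.

For part 2, let $\ell$ be the least trial length with $\ell\ge4t$. In the first two cases below, $\ell\le t/(\gamma\zeta^3)$. Thus, by (2), aiming at a fixed fraction of the ball $Q$ of Lemma 6.2(b) has probability bounded below independently of $\rho$ and $\xi$.

*Case 1: $\tau\le1-\xi$.* Aim at $Q$ with $d_z>0$. All tests up to $\ell$ pass by (7). By Lemma 6.2(b), the next trial point lies in no other pit of generation $j$, and its height exceeds $\phi(y)$ by at least $\min\{\chi t,\xi b_j\}$. For small $\alpha$ it fails, so $y'\in Q$.

If $\tau\ge(1+\chi/2)\zeta$, the new point lies in the sublevel set with coordinate $\max\{\zeta,(1-\chi)\tau\}\le\tau-\chi\zeta/2$. Hence $\Psi$ drops by at least $\chi\zeta/4$.

Otherwise $Q\subseteq B(o,(1-\chi/2)\zeta b_j)$, and (D) applies to $Q$. Landing in a core of generation $j+1$ lowers $\Psi$ by at least $1/2$.

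*Case 2: $\tau>1-\xi$ and $\Delta\le b_j/\zeta^2$.* Aim at $Q$ with $d_z<0$. At length $\lambda\ell$, $\lambda\le1$, the height has dropped by at least $\lambda\chi t\ge2\alpha\lambda\ell$. So all tests up to $\ell$ pass. The next trial point is no lower than $y$, and it fails because $d_z<0$. Since $1-\chi\le1-2\xi$, the index $\Psi$ drops by at least $1/2$.

*Case 3: $\tau>1-\xi$ and $b_j/\zeta^2<\Delta\le b_{j-1}/(\gamma\zeta^2)$.* Let $\hat o\in\mathcal Z_{j-1}$ be the parent of $o$. The set $B(y,\Delta)\cap B(\hat o,\zeta b_{j-1}-b_j)$ contains a ball of radius $\min\{\Delta/4,\zeta b_{j-1}/2\}$. This radius is at least $\gamma\zeta^3\Delta/2$ and at least $4b_j/\zeta$.

By (D) and (2), with probability at least some $c'_\zeta>0$ the first trial point lies in a core of generation $j$ and $d_z<0$. For small $\alpha$ this test passes. By (6), the accepted point is then lower than $y$. So $\Psi$ drops by at least $1/2$, unless the accepted point lies in one of the shells
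$$(1-2\xi)b_j<\|\cdot-o'\|<b_j,\qquad o'\in\mathcal Z_j .$$

We have $R/\Delta\le1/\rho$. By Lemma 6.3 there is an integer $I$, independent of $\xi$, such that passing beyond level $I$ has probability at most $c'_\zeta/4$ when $\bar\imath$ is large. At each level up to $I$, the vectors $d_y$ leading into a shell have volume at most $C\xi$. By (2), their probability is at most $C\sqrt\xi$. Choosing $\xi$ with $(I+1)C\sqrt\xi\le c'_\zeta/4$ leaves probability at least $c'_\zeta/2$. ∎

**Theorem 6.2 (Exact asymptotics).** For fixed $n,\bar m,\gamma,\theta,p,\delta_0$,
$$\varepsilon^*(\bar m,\bar\imath)=(1+o(1))\,L\,(\omega_n\bar m\bar\imath)^{-1/(n-1)}\qquad\text{as }\bar\imath\to\infty .$$

**Proof.** The upper bound is Theorem 4.1. For the lower bound, let $M=4/(\chi\zeta c_\zeta)$ and
$$V=\lg R+M\Lambda+\frac M{\bar\imath}\lg\frac R\Delta,\qquad \Lambda=\max\{\Psi(\phi(y)),\ \log_{1/\rho}R-3\}.$$
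Set $V=0$ when $\phi(y)\ge h_0$. When $V$ is sufficiently negative, $\Delta\le R\le Ke^{cV}$ for suitable $K,c>0$. Also $V\to-\infty$ when $\Delta\asymp\phi(y)\to0$. We verify the remaining conditions of Lemma 6.1 with $\kappa=1$.

**Step 1: Possible increases.** Let $G=(\lg(\Delta'/R))_+\le\bar\imath$. From $\phi(y')\le\phi(y)+\alpha\Delta'$ and the Lipschitz bound on $S$,
$$\lg R'-\lg R\le G+o(1),\qquad \lg(R'/\Delta')\le\lg(R/\Delta)+1+o(1).$$
If $\sqrt\alpha\,\Delta'\le\phi(y)$, then $\Psi$ increases by at most $o(1)$. Otherwise $\phi(y')\le2\sqrt\alpha\,R'$, and for small $\alpha$ the second entry attains the maximum in $\Lambda'$. In both cases $\Lambda'-\Lambda\le G/\lg(1/\rho)+o(1)$. Therefore
$$V'-V\le\Big(1+\frac M{\lg(1/\rho)}\Big)G+o(1).\tag{13}$$

The event $G>g$ requires a direction to pass all tests up to a length exceeding $\gamma^{1-g}R$. Apply the first bound of Lemma 6.3 for $g\le1+\lg(1/(\zeta\rho\alpha))$, and the second bound for larger $g$. A union bound over the directions, integration in $g$ and (10) give
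$$\mathbb EG\le C\sqrt\zeta+(1+C\zeta)\,\omega_n\bar m\bar\imath\alpha^\nu+o(1)\le1-\eta+C\sqrt\zeta+o(1).$$

**Step 2: Guaranteed decreases.** Suppose that $\Delta>S(\phi(y))/\gamma$. By Lemma 6.3, the iteration fails with probability at least $1-C\sqrt\zeta-o(1)$. A failure gives $R'=\gamma R$, so on that event we may subtract $1$ from the right side of (13).

Suppose instead that $\Delta\le S(\phi(y))/\gamma$. On the event of Lemma 6.4(1), the last term of $V$ drops by at least $M$. For Lemma 6.4(2), note that $R\le b_{j-2}$, so the second entry in $\Lambda$ is at most $\Psi(\phi(y))-1$. On that event, therefore,
$$\Lambda'-\Lambda\le-\chi\zeta/4+G/\lg(1/\rho)+o(1).$$
In either case we may subtract $1/c_\zeta$ from the right side of (13) on an event of probability at least $c_\zeta$.

**Step 3: Choice of parameters.** Choose $\zeta$ so that the terms $C\sqrt\zeta$ are at most $\eta/8$. This fixes $M$. Choose $\rho$ with $M/\lg(1/\rho)\le\eta/8$, and then $\xi$ as in Lemma 6.4. Steps 1 and 2 give a bounded $U\ge V'-V$ with
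$$\mathbb EU\le\Big(1+\frac\eta8\Big)\Big(1-\frac{7\eta}8\Big)-\Big(1-\frac\eta8\Big)+o(1)\le-\frac\eta2$$
for large $\bar\imath$. Lemma 6.1 yields $\varepsilon^*\ge L\alpha/\sqrt{1+\alpha^2}$. Since $\eta$ in (10) is arbitrary, the theorem follows. ∎

**Remark 6.1 (The density hypothesis).** In both lower bounds the iterates converge to a nonstationary point with positive probability. This probability is close to one if $\delta_0$ is small and $x_0$ is chosen accordingly. The objectives are coercive and the estimates exact, so the standing assumptions of [1] hold. There is no conflict with [1, Theorem 4.1]: it is the hypothesis of dense directions along unsuccessful iterations that fails. Uniform sampling does not ensure that hypothesis for any finite tree.

## 7 Conclusions and Future Directions

The worst-case accuracy of DSE is determined, up to constants, by the product of width and depth. For deep trees it is asymptotically $L(\omega_n\bar m\bar\imath)^{-1/(n-1)}$, whatever the contraction factor and the sufficient-decrease parameters. Removing the cap gives Clarke stationarity with a single direction per iteration and requires no extra oracle accuracy. Finite expected sample cost, however, requires width of order $(L/\varepsilon)^{n-1}$ in the worst case.

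The exact constant is proved only for fixed width, and its extremal example is nonconvex. The best constants for convex objectives and for wide, shallow trees remain open.

## Appendix A: Proof of Lemma 3.1

Fix an iteration $k$. Assign to each estimate its trial length $\ell$, with $\ell=\Delta_k$ for the baseline. Let $\mathcal E_k$ be the sum of $(|E|-\theta\ell^p/4)_+$ over all estimates requested in the iteration.

Integrate the tail bound of Assumption 3.2, using $q\ge2$ and $p(q-1)=q$. A term at level $i$ then has conditional mean at most $\frac\theta4\varepsilon_h(4/\theta)^q\gamma^{iq}\Delta_k^p$. Hence
$$\mathbb E[\mathcal E_k\mid\mathcal A_k]\le\frac\theta4\,\varepsilon_h\Big(\frac4\theta\Big)^q\frac{2\bar m}{1-\gamma}\,\Delta_k^p\le\frac\theta4\gamma^p(1-\gamma)\Delta_k^p .$$
A test passed at length $\ell$ implies a true decrease of at least $\theta\ell^p/2-\mathcal E_k$. Since $f$ is bounded below and $\mathcal E_k$ is finite almost surely, the line search terminates.

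Let $\Phi_k=f(X_k)-\inf f+\frac\theta2\gamma^p\Delta_k^p$. After a success of length $a$ we have $\gamma\Delta_{k+1}\le a$, so
$$\Phi_k-\Phi_{k+1}\ge\tfrac\theta2\gamma^p\Delta_k^p-\mathcal E_k .$$
After a failure, $\Phi_k-\Phi_{k+1}\ge\frac\theta2\gamma^p(1-\gamma)\Delta_k^p$. Therefore
$$\mathbb E[\Phi_k-\Phi_{k+1}\mid\mathcal A_k]\ge\tfrac\theta4\gamma^p(1-\gamma)\Delta_k^p .$$
Summing over $k$ and using $\Phi_k\ge0$ completes the proof. ∎

## References

1. A. Palmieri, F. Rinaldi, S. Shashaani. Extrapolation-based direct search for nonsmooth stochastic zeroth-order optimization. arXiv:2607.29408, 2026.
2. S. Gratton, C. W. Royer, L. N. Vicente, Z. Zhang. Direct search based on probabilistic descent. *SIAM J. Optim.* 25, 2015.
3. C. Huang, Z. Zhang. Non-convergence analysis of probabilistic direct search. arXiv:2606.01320, 2026.
4. C. Audet, J. E. Dennis Jr. Mesh adaptive direct search algorithms for constrained optimization. *SIAM J. Optim.* 17, 2006.
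5. F. Rinaldi, L. N. Vicente, D. Zeffiro. Stochastic trust-region and direct-search methods: a weak tail bound condition and reduced sample sizing. *SIAM J. Optim.* 34, 2024.
6. G. Fasano, G. Liuzzi, S. Lucidi, F. Rinaldi. A linesearch-based derivative-free approach for nonsmooth constrained optimization. *SIAM J. Optim.* 24, 2014.
7. A. De Santis, G. Liuzzi, S. Lucidi. A linesearch-based derivative-free method for noisy black-box problems. arXiv:2508.00495, 2025.
8. D. Greenstein, N. Hallak. Achieving directional-stationarity from a single random direction step. arXiv:2605.22045, 2026.
9. T. Glasmachers. Global convergence of the (1+1) evolution strategy. arXiv:1706.02887, 2017.
10. Y. Akimoto, A. Auger, T. Glasmachers. Drift theory in continuous search spaces: expected hitting time of the (1+1)-ES with 1/5 success rule. arXiv:1802.03209, 2018.
11. J. Blanchet, C. Cartis, M. Menickelly, K. Scheinberg. Convergence rate analysis of a stochastic trust-region method via supermartingales. *INFORMS J. Optim.* 1, 2019.
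12. B. Jin, K. Scheinberg, M. Xie. Sample complexity analysis for adaptive optimization algorithms with stochastic oracles. *Math. Program.* 209, 2025.
13. G. Kornowski, O. Shamir. An algorithm with optimal dimension-dependence for zero-order nonsmooth nonconvex stochastic optimization. *J. Mach. Learn. Res.* 25, 2024.
14. F. H. Clarke. *Optimization and Nonsmooth Analysis.* SIAM, 1990.
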